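\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{contexample}{\addtocounter{example}{-1}\begin{example}[continued]}{\end{example}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cpop}{\mathit{cPoP}}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{Adaptivity Can Exponentially Reduce the Cost of Robust Private Information Retrieval on Coded Data with Colluding Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants one of $m$ files stored with a given linear $(n,k)$ MDS code, with perfect privacy and zero error. Any $t$ nodes may collude and any $\nu$ may be unresponsive. If $n\ge k+t+\nu$ and the queries may adapt to which nodes respond, a download of $k+t$ times the file size always suffices. We show that, as $m\to\infty$, non-adaptive schemes can be exponentially worse. For $n=k+t+\nu$ with $k\ge3$, $t\ge2$ and $\nu\ge1$, they attain cost $k+t$ if and only if the code is a generalized Reed--Solomon code. If also $k,t,\nu=\Omega(n)$, then on almost every MDS code over a large field, every non-adaptive scheme, linear or not, costs $2^{\Omega(n)}$. We give schemes of cost $2^{O(n)}$ for all MDS codes. For suitable MDS codes, the exponential lower bound persists when $n-k-t-\nu$ is a small constant fraction of $n$. For linear schemes, prime $n$ and suitable cyclic MDS codes, the cost is at least $2^{n^{1/2-o(1)}}$ whenever $k,t,\nu=\Omega(n)$.
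\end{abstract}

\section{Introduction}

Suppose that a user needs one file from a distributed storage system (DSS) and does not want the nodes to learn which one. A private information retrieval (PIR) scheme \cite{CGKS} makes this possible without downloading everything. Its efficiency is measured by the \emph{communication price of privacy} ($\cpop$), the ratio of the download to the file size. The user typically has no say in how the data was encoded, and cannot count on every node to answer.

Tajeddine and El Rouayheb \cite{TE} gave PIR schemes that work on any given MDS code, tolerate unresponsive nodes, and have asymptotically optimal cost. Their schemes are \emph{adaptive}: a second layer of queries is chosen after the user sees who answered the first. They also assume that nodes do not collude. Their paper ends by asking about non-adaptive schemes and about colluding nodes. The next example shows what happens when both are required.

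\begin{example}\label{ex:intro}
Each of $m$ files has three blocks, collected in vectors $\mathbf a,\mathbf b,\mathbf c$. Six nodes store
\[
\mathbf a,\ \ \mathbf b,\ \ \mathbf c,\ \ \mathbf a+\mathbf b+\mathbf c,\ \ \mathbf a+2\mathbf b+3\mathbf c,\ \ \mathbf a+3\mathbf b+2\mathbf c .
\]
This is a $(6,3)$ MDS code over $GF(7)$ and over $GF(11)$. Any two nodes may collude, and one may be unresponsive. An adaptive user finds five responsive nodes and runs the scheme of \cite{TGE} on them, with $\cpop=5$ over either field.

Over $GF(7)$ the code is a generalized Reed--Solomon (GRS) code, and the non-adaptive scheme of \cite{TGKFH} also has $\cpop=5$. Over $GF(11)$ it is not GRS. We will see that the best non-adaptive cost, as $m\to\infty$, then lies between $20/3$ and $15/2$.
\end{example}

Our aim is to determine how large this loss can be. It turns out to grow exponentially with the number of nodes.

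\begin{contexample}
Enlarge the system to $31$ nodes, of which $10$ may collude and $10$ may be unresponsive. Encode by evaluating the polynomials spanned by $1,x,\dots,x^9,x^{11}$ on a basis of $GF(2^{31})$ over $GF(2)$. This is a $(31,11)$ MDS code. An adaptive user pays $\cpop=21$. By Theorem~\ref{th:main}, every non-adaptive scheme has $\cpop>5700$ once $m$ is large.
\end{contexample}

\noindent{\em Related work:}
The optimal cost is known for replicated data with colluding and unresponsive nodes \cite{SJ}, and for MDS coded data without collusion \cite{BU}. For GRS codes with $t$ colluding and $\nu$ unresponsive nodes, Tajeddine et al.\ \cite{TGKFH}, building on \cite{FGHK}, achieve
\begin{equation}\label{eq:grs}
\cpop=\frac{n-\nu}{n-\nu-k-t+1}
\end{equation}
non-adaptively. They conjecture that this is the asymptotic optimum for an $(n,k)$ MDS storage code. Sun and Zhang \cite{SZ} find the optimum for finite $m$ among linear full support-rank schemes on GRS codes with $n-\nu\ge kt$. Universal schemes, which meet \eqref{eq:grs} for all $\nu$ at once, are known for replication \cite{BE} and for storage of Reed--Solomon type \cite{ZT}. These are non-adaptive in our sense, since all queries are sent in advance. The robust schemes of Zhang and Ge \cite{ZG} for MDS codes require $\binom{n-\nu}{k}+\binom{n-t}{k}>\binom nk$.

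GRS codes are known to be extremal for error-correcting pairs \cite{Pel} and for componentwise products of codes \cite{MZ}. Such results limit the product construction of \cite{FGHK}, but they do not bound general PIR schemes. We know of no earlier lower bound that separates adaptive from non-adaptive robust PIR on MDS coded data.

\noindent{\em Contributions:}
We first treat maximal robustness, $n=k+t+\nu$. We construct non-adaptive schemes for every MDS code (Theorem~\ref{th:scheme}). Our main result is a lower bound on all non-adaptive schemes, valid for an explicit MDS code and for almost all codes over large fields (Theorem~\ref{th:main}). As $m\to\infty$, it is exponential when $k,t,\nu=\Omega(n)$, and it matches our scheme within a factor $k/(k-1)$ when $\nu$ is large. For $k\ge3$, $t\ge2$ and $\nu\ge1$, only GRS codes attain \eqref{eq:grs} in this limit (Theorem~\ref{th:grs}).

We then allow spare nodes, $n>k+t+\nu$, with $k,t,\nu=\Omega(n)$. For suitable MDS codes and large $m$, the cost stays exponential with a small linear number of spare nodes (Theorem~\ref{th:spare}). For linear schemes and prime $n$, it stays superpolynomial with any number of them (Theorem~\ref{th:linear}).

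Thus the conjecture of \cite{TGKFH} fails by an exponential factor when the MDS code is given, as it is in \cite{TE}. Our results do not contradict it when the code may be chosen.

\section{System Model and Main Results}

\noindent{\em DSS:}
Let $\F=GF(q)$, and let $\C\subseteq\F^n$ be a given linear $(n,k)$ MDS code with $k\ge2$. There are $m$ independent uniform files. Each consists of $\alpha$ stripes in $\F^k$, encoded separately. The \emph{database} is therefore a matrix $W\in\F^{n\times m\alpha}$ whose columns are independent uniform codewords. Node $j\in[n]=\{1,\dots,n\}$ stores row $W_j$. We write $W[f]$ for the $\alpha$ columns of file $f$. Entropies are in $q$-ary units.

\noindent{\em PIR:}
Throughout, $t\ge1$, $\nu\ge0$ and $n\ge k+t+\nu$.

\begin{definition}[Non-adaptive $(t,\nu)$-scheme]
To retrieve file $f$, the user draws queries $Q=(Q_1,\dots,Q_n)$ from a finite set, independently of $W$. The response $A_j$ of node $j$ is a function of $(Q_j,W_j)$. We require:
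\begin{itemize}
\item \emph{Privacy:} if $|T|\le t$, the distribution of $Q_T=(Q_j)_{j\in T}$ does not depend on $f$.
\item \emph{Decodability:} if $|R|=n-\nu$, then $W[f]$ is a function of $f$, $Q$ and $A_R$.
\end{itemize}
The scheme is \emph{linear} if each $Q_j$ is a matrix over $\F$ and $A_j=Q_jW_j^{\top}$.
\end{definition}

By privacy, $D_j=H(A_j\mid Q_j)$ does not depend on $f$. Put
\[
D=\max_{|R|=n-\nu}\sum_{j\in R}D_j,\qquad \cpop=\frac{D}{k\alpha}.
\]
Since $D_j\le H(A_j)$, our lower bounds also apply when responses are measured by entropy or by length. Upload is free. Let $\cpop^*$ be the lower limit, as $m\to\infty$, of the infimum of $\cpop$ over all $\alpha$ and all non-adaptive $(t,\nu)$-schemes. Write
\[
B_s=\binom{k+s-2}{s}.
\]

\begin{theorem}\label{th:scheme}
Let $n=k+t+\nu$. For every MDS code and every $m$, there is a linear non-adaptive $(t,\nu)$-scheme with
\[
\cpop\le(k+t)\min\left\{\frac{B_t}{k-1},\,B_\nu\right\}.
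\]
\end{theorem}

For $\nu=0$ this gives the cost $k+t$ known from \cite{TGE}. Hence \emph{an adaptive user pays at most $k+t$ on every MDS code}. The first layer only asks for acknowledgements, and the second runs the $\nu=0$ scheme on $k+t$ responsive nodes. Here, as in \cite{TE}, the unresponsive nodes are the same in both layers.

\begin{theorem}\label{th:main}
Let $n=k+t+\nu$, $k\ge3$ and $\nu\ge1$. Let $\C$ be the evaluation code of $\mathrm{span}\{1,x,\dots,x^{k-2},x^k\}$ at $n$ points of $\F$ that are linearly independent over the prime field. Then $\C$ is MDS. For any $a,b\ge1$ with $a+b=k-1$, put
\[
\rho=\min\left\{\binom{t+a}{a},\binom{\nu+b}{b}\right\}.
\]
Every non-adaptive $(t,\nu)$-scheme satisfies
\begin{equation}\label{eq:finite}
\cpop\ge\frac{\min\{\rho,\lfloor\sqrt m\rfloor\}}{2k},
\end{equation}
where $\lfloor\sqrt m\rfloor$ can be replaced by $m$ for linear schemes. Also,
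\begin{equation}\label{eq:limit}
\cpop^*\ge(k+t)\frac{\rho+b}{k}.
\end{equation}
For every $q$, all but a fraction at most $n^32^n/q$ of the $k\times n$ matrices over $\F$ generate MDS codes for which the same bounds hold.
\end{theorem}

In particular, if $m\le\rho$, a linear non-adaptive scheme on these codes saves at most a factor $2k$ over downloading all the files.

\begin{corollary}\label{cor}
For the parameters and codes of Theorem~\ref{th:main}, with $s=\min\{t,\nu\}$,
\[
\frac{\sqrt{B_s}}{k}\le\frac{\cpop^*}{k+t}\le B_s .
\]
So $\cpop^*=2^{\Theta(n)}$ if $k,t,\nu=\Omega(n)$. If $\nu\ge B_t-1$, then
\[
\frac{B_t+1}{k}\le\frac{\cpop^*}{k+t}\le\frac{B_t}{k-1}.
\]
\end{corollary}

\begin{IEEEproof}
The upper bounds are Theorem~\ref{th:scheme}. For the first lower bound take $a=\lfloor(k-1)/2\rfloor$, so that $B_s\le\binom{s+2a}{2a}\le\binom{s+a}{a}^2\le\rho^2$. For the second take $b=1$.
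\end{IEEEproof}

In the next theorem, a GRS code may have $\infty$ as an evaluation point.

\begin{theorem}\label{th:grs}
Let $n=k+t+\nu$ with $k\ge3$, $t\ge2$ and $\nu\ge1$. If $\C$ is GRS, then $\cpop^*\le k+t$. For every other MDS code, $\cpop^*\ge(k+t)(1+1/k)$.
\end{theorem}

For these $n,k,t$ and large $m$, universal schemes of the kind in \cite{BE,ZT} can therefore exist only on GRS codes.

\begin{theorem}\label{th:spare}
For every $\delta>0$ there are $\gamma,c>0$ such that the following holds for all large $n$. If $k,t,\nu\ge\delta n$ and $0\le n-k-t-\nu\le\gamma n$, there is an $(n,k)$ MDS code over some finite field on which every non-adaptive $(t,\nu)$-scheme has
\[
\cpop\ge\frac{\min\{2^{cn},\lfloor\sqrt m\rfloor\}}{2k}.
\]
\end{theorem}

\begin{theorem}\label{th:linear}
Fix $\delta,\varepsilon>0$. Let $n$ be a sufficiently large prime, and let $k,t,\nu\ge\delta n$ with $k+t+\nu\le n$.

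(a) For every sufficiently large prime $q\equiv1\pmod n$, there is a cyclic $(n,k)$ MDS code over $GF(q)$ on which every \emph{linear} non-adaptive $(t,\nu)$-scheme, for all $m$ and $\alpha$, has
\[
\cpop\ge\frac{\min\{2^{n^{1/2-\varepsilon}},\,m\}}{2n}.
\]

(b) For fixed $n$, $m$ and $\alpha$, and primes $q\to\infty$, a fraction $1-O(1/q)$ of the $k\times n$ matrices generate MDS codes with the same bound for linear schemes.
\end{theorem}

\section{Robust PIR Scheme Description}\label{sec:scheme}

Let $n=k+t+\nu$. Node $j$ stores $g_j(\mathbf x_e)$ for each stripe $\mathbf x_e\in\F^k$, $e\in[m\alpha]$. Here $g_1,\dots,g_n$ are linear forms, any $k$ of which are independent. Write $g_T=\prod_{j\in T}g_j$.

We may assume $q>n+1$. Otherwise, group several stripes into one stripe over an extension field. A linear scheme over that field is linear over $\F$ and has the same cost. We can then fix a basis $p_1,\dots,p_k$ of $\F^k$ with all $g_j(p_l)\ne0$, because $\det(p_1,\dots,p_k)\prod_{j,l}g_j(p_l)$ has degree at most $n+1$ in each variable.

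Let $\mathcal P_s$ be the space of homogeneous polynomials of degree $s$ in $k$ variables. For $h\in\mathcal P_s$, let $[h]_j$ be its residue modulo $g_j$. These residues form a space $\mathcal P_{s,j}$ of dimension $B_s$.

Both schemes consist of $k$ \emph{runs}, sent together and using independent randomness. A run has a point $p\in\{p_1,\dots,p_k\}$ and a \emph{target} $\sum_e\lambda_e\mathbf x_e$. Only the coefficients $\lambda_e$ depend on $f$.

{\bf Scheme A} has $\alpha=k-1$. In a run, the user draws independent $h_e\in\mathcal P_t$, uniformly subject to $h_e(p)=\lambda_e$. Node $j$ receives $([h_e]_j)_e$ and returns
\[
\textstyle\sum_e g_j(\mathbf x_e)\,[h_e]_j .
\]
Run $l$ uses the point $p_l$. For $l<k$ its target is the $l$th stripe of file $f$. The target of run $k$ is the sum of these stripes.

{\bf Scheme B} has $\alpha=1$. It is dual to Scheme A in the sense of dual span programs \cite{CDM}. A run also has a linear form $\mu$ with $\mu(p)=0$. For $\lambda\in\F$, let $\Omega_\lambda$ be the set of tuples $(w_1,\dots,w_n)$, with $w_j$ a linear functional on $\mathcal P_{\nu,j}$, such that
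\begin{equation}\label{eq:dual}
\sum_j w_j\big([g_j(\mathbf h)]_j\big)=\lambda\,\mu(\mathbf h(p))\quad\text{for all }\mathbf h\in\mathcal P_\nu^k .
\end{equation}
We show below that $\Omega_\lambda$ is nonempty. The user draws independent uniform $w^e\in\Omega_{\lambda_e}$. Node $j$ receives $(w^e_j)_e$ and returns $\sum_e g_j(\mathbf x_e)w^e_j$. The target is always the stripe of file $f$. Run $l$ uses the $l$th form of the basis dual to $p_1,\dots,p_k$, and any point $p_{l'}$ with $l'\ne l$.

\subsection{Example on Scheme Construction}

\begin{example}
In the six-node system of Example~\ref{ex:intro}, $k=3$ and $t=2$. Scheme A hides each coefficient as a value of a random ternary quadratic form. A node sees the restriction of this form to a plane, which has $B_2=3$ coefficients. Five responses reveal the target modulo $p$. Three runs download $45$ symbols to retrieve $6$, so $\cpop\le15/2$.
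\end{example}

\section{Proof of Theorem~\ref{th:scheme}}

The proof rests on a known fact about derivations of generic hyperplane arrangements (see \cite{Yuz}). We include an argument valid over any field.

\begin{property}\label{prop:euler}
Let $\mathbf h\in\mathcal P_s^k$ and $|R|=k+s$. If $[g_j(\mathbf h)]_j=0$ for all $j\in R$, then $\mathbf h(p)\in\F p$ for every $p\ne0$.
\end{property}

\begin{IEEEproof}
For each $(k-1)$-subset $J\subseteq R$, let $v_J$ span the common kernel of the $g_j$, $j\in J$. The form $g_{R\setminus J}$ is nonzero at $v_{J'}$ exactly when $J'=J$. There are $\binom{k+s}{k-1}=\dim\mathcal P_{s+1}$ sets $J$. Hence a form of degree $s+1$ that vanishes at all $v_J$ is zero.

For $j\in J$, $g_j$ divides $g_j(\mathbf h)$, so $g_j(\mathbf h(v_J))=0$. Thus $\mathbf h(v_J)\in\F v_J$. The $2\times2$ minors of the matrix with columns $x$ and $\mathbf h(x)$ therefore vanish at all $v_J$. They have degree $s+1$, so they vanish identically.
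\end{IEEEproof}

\noindent{\em Decodability:}
In a run of Scheme A, put $\mathbf h=\sum_e h_e\mathbf x_e$. Node $j$ returns $[g_j(\mathbf h)]_j$, and the target is $\mathbf h(p)$. By Property~\ref{prop:euler} and linearity, any $k+t$ responses determine the target modulo $p$. Suppose that two values of the file fit all $k$ runs. Their $l$th stripes differ by $c_lp_l$ for some scalars $c_l$, and $\sum_{l<k}c_lp_l\in\F p_k$. So every $c_l$ is zero.

In Scheme B, let $E$ be the set of $\nu$ unresponsive nodes. The user applies the response of each $j\notin E$ to $[g_E]_j$ and adds the results. Since $[g_E]_j=0$ for $j\in E$, equation \eqref{eq:dual} with $\mathbf h=g_E\mathbf x_e$ shows that the sum is $g_E(p)\,\mu(\sum_e\lambda_e\mathbf x_e)$. As $g_E(p)\ne0$, the $k$ runs give all coordinates of the target.

\noindent{\em Privacy:}
Let $|T|=t$. In Scheme A, adding a multiple of $g_T$ to $h_e$ changes $h_e(p)$ arbitrarily and leaves the queries to $T$ unchanged. So their distribution does not depend on $\lambda_e$.

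In Scheme B, apply Property~\ref{prop:euler} to the $k+\nu$ nodes outside $T$. The functional $\mathbf h\mapsto\mu(\mathbf h(p))$ vanishes whenever $[g_j(\mathbf h)]_j=0$ for all $j\notin T$. Hence some $w\in\Omega_1$ has $w_j=0$ for all $j\in T$. Since $\Omega_\lambda=\Omega_0+\lambda w$, the set $\Omega_\lambda$ is nonempty, and the distribution of the queries to $T$ does not depend on $\lambda$.

\noindent{\em Cost:}
In Scheme A each node sends $kB_t$ symbols and the file has $k(k-1)$. In Scheme B each node sends $kB_\nu$ symbols and the file has $k$. This proves Theorem~\ref{th:scheme}.

\section{Proof of Theorems~\ref{th:main}, \ref{th:grs} and \ref{th:spare}}

We apply the same queries to many correlated databases, with different nodes failing in each. A few nodes hold the same content in all of them, so they always give the same responses. We show that these responses must carry a large amount of information. Below, $\mathbb E_f$ is the average over $f\in[m]$, each term being computed with the query distribution for file $f$.

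\subsection{What the other nodes reveal}

Take codewords $z_{uv}\in\C$ and sets $S_v\subseteq[n]$, for $u\in[\rho]$ and $v\in[\sigma]$. Let $Z$ be a uniform database, and let $U_1,\dots,U_\rho$ be uniform row vectors in $\F^{m\alpha}$. All of these and $Q$ are independent. Define
\begin{equation}\label{eq:coupling}
W^v=Z+\sum_u z_{uv}U_u .
\end{equation}
Each $W^v$ is a uniform database. Let $Y^v$ list the responses of the nodes in $S_v$ to $Q$ on $W^v$. Put $Y=(Y^v)_v$ and $U[f]=(U_u[f])_u$.

\begin{lemma}\label{lem:hide}
Suppose that for each $u$ there is a set $T_u$ of at most $t$ nodes such that $z_{uv}$ vanishes on $S_v\setminus T_u$ for all $v$. Then
\[
\mathbb E_f\, I(U[f];Y\mid Z,Q)\le\rho\sigma D/m .
\]
For linear schemes the factor $\sigma$ can be dropped.
\end{lemma}

\begin{IEEEproof}
Let $Z_u=(Z,(U_{u'})_{u'\ne u})$. The chain rule and the independence of the $U_u$ give
\[
I(U[f];Y\mid Z,Q)\le\sum_u I(U_u[f];Y\mid Z_u,Q).
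\]
Let $Y_u$ be the part of $Y$ that comes from nodes in $T_u$. The rest of $Y$ is a function of $(Z_u,Q)$, and $Y_u$ is a function of $(U_u,Z_u,Q_{T_u})$. As $Q$ is independent of $(U_u,Z_u)$, the $u$th term equals
\[
I(U_u[f];Y_u\mid Z_u,Q_{T_u}).
\]
By privacy, the joint distribution of $(U_u,Z_u,Q_{T_u},Y_u)$ is the same for every requested file. The blocks $U_u[1],\dots,U_u[m]$ are independent given $(Z_u,Q_{T_u})$. So the sum of these terms over $f$ is at most $H(Y_u\mid Z_u,Q_{T_u})$.

Each response of node $j$ has entropy $D_j$ given $Q_j$. The last entropy is therefore at most $\sigma\sum_{j\in T_u}D_j\le\sigma D$. In a linear scheme, $Y_u$ is determined by $Z_u$, $Q_{T_u}$ and the vectors $Q_jU_u^\top$, $j\in T_u$, so that entropy is at most $D$.
\end{IEEEproof}

We will need one special case. Let $|S|=k+t-1$, and let $K\subseteq S$ have size $k$. Take $\sigma=1$ and $S_1=S$, and let $(z_{u1})_{u\in K}$ be the basis of $\C$ that is systematic on $K$. The hypothesis holds with $T_u=\{u\}\cup(S\setminus K)$. Here $W^1$ is independent of $Z$, and given $Z$, the blocks $U[f]$ and $W^1[f]$ determine each other. Hence
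\begin{equation}\label{eq:ramp}
\mathbb E_f\, I(W[f];A_S\mid Q)\le kD/m .
\end{equation}

\subsection{A rank bound for arbitrary schemes}

The following notion is inspired by Razborov's matrix method \cite{Raz}. Lemma~\ref{lem:hide} lets us use it against nonlinear schemes.

\begin{definition}
An \emph{obstruction of size $\rho$} consists of a set $N_0$ of nodes and, for $u,v\in[\rho]$, sets $T_u$ of at most $t$ nodes, sets $R_v\supseteq N_0$ of $n-\nu$ nodes, codewords $z_{uv}$, and linear functionals $\psi_v$ on $\C$, such that:
\begin{enumerate}
\item $z_{uv}$ vanishes on $R_v\setminus(N_0\cup T_u)$;
\item the restriction of $z_{uv}$ to $N_0$ does not depend on $v$;
\item the matrix $(\psi_v(z_{uv}))_{u,v}$ is nonsingular.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rank}
(i) An obstruction of size $\rho$ implies \eqref{eq:finite} and its version for linear schemes.

(ii) Let $n=k+t+\nu$. Suppose that for every node $i$ there is an obstruction of size $\rho$ with $N_0=\{i\}$, in which all the words $z_{u1}$ vanish on a common set of $b<k$ nodes. Then \eqref{eq:limit} holds.
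\end{lemma}

\begin{IEEEproof}
Use \eqref{eq:coupling} with $\sigma=\rho$ and $S_v=R_v\setminus N_0$. By condition 2, the nodes of $N_0$ give the same responses $A_{N_0}$ on every $W^v$. By decodability, $(A_{N_0},Y,Q)$ determines every $W^v[f]$. Subtracting $Z[f]$ and applying $\psi_v$ to each column gives $\sum_u\psi_v(z_{uv})U_u[f]$. By condition 3, these vectors determine $U[f]$. So $H(A_{N_0}\mid Y,Z,Q)\ge H(U[f]\mid Y,Z,Q)$. Condition 1 and Lemma~\ref{lem:hide} now give
\begin{equation}\label{eq:core}
\mathbb E_f\,H(A_{N_0}\mid Y,Z,Q)\ge\rho\alpha-\rho^2D/m ,
\end{equation}
with $\rho$ in place of $\rho^2$ for linear schemes.

(i) The left side of \eqref{eq:core} is at most $D$. Thus $D\ge\rho\alpha/2$ if $\rho^2\le m$, or if the scheme is linear and $\rho\le m$. A nonsingular matrix has nonsingular submatrices of every smaller size, so a larger obstruction can be cut down to satisfy these conditions.

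(ii) Let $E$ be the restriction of $W^1[f]$ to the $b$ common zeros. It has entropy $b\alpha$. It is a function of $Z$, and also of $(A_i,Y^1,Q)$. Hence
\begin{align*}
D_i&\ge H(A_i\mid Y^1,Q)\\
&=H(E\mid Y^1,Q)+H(A_i\mid E,Y^1,Q)\\
&\ge b\alpha-I(W^1[f];Y^1\mid Q)+H(A_i\mid Y,Z,Q).
\end{align*}
Since $|S_1|=k+t-1$, averaging over $f$ and using \eqref{eq:ramp} and \eqref{eq:core} gives
\[
D_i\ge(\rho+b)\alpha-(\rho^2+k)D/m .
\]
Sum over $k+t$ nodes, solve for $D$, and let $m\to\infty$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix a node $i$. Split the other nodes into sets $N_1$ and $N_2$ of sizes $t+a$ and $\nu+b$. Choose distinct $a$-subsets $K_1,\dots,K_\rho$ of $N_1$ and distinct $b$-subsets $L_1,\dots,L_\rho$ of $N_2$. With $N_0=\{i\}$, put
\begin{equation}\label{eq:sets}
T_u=N_1\setminus K_u,\qquad R_v=N_0\cup N_1\cup L_v .
\end{equation}
An MDS code has a unique word $z_{uv}$ that vanishes on the $k-1$ nodes of $K_u\cup L_v$ and equals $1$ at $i$. Conditions 1 and 2 hold, and all $z_{u1}$ vanish on $L_1$. By Lemma~\ref{lem:rank}, it remains to verify condition 3.

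\noindent{\em The explicit code:}
Let $x_1,\dots,x_n$ be the evaluation points, and put $x(J)=\sum_{j\in J}x_j$. Distinct sets have distinct sums. A nonzero polynomial in the span with $k$ roots has degree $k$ and root sum zero. So it cannot vanish at $k$ of the $x_j$, and $\C$ is MDS.

With $J=K_u\cup L_v$, the word $z_{uv}$ is the evaluation of $(x+x(J))\prod_{j\in J}(x-x_j)$, divided by its value at $x_i$. Let every $\psi_v$ be the coefficient of $x^k$. Then
\[
\psi_v(z_{uv})=\frac{\prod_{j\in K_u}(x_i-x_j)^{-1}\prod_{j\in L_v}(x_i-x_j)^{-1}}{x_i+x(K_u)+x(L_v)} .
\]
Up to scaling rows and columns, this is a Cauchy matrix with distinct row parameters and distinct column parameters. It is nonsingular.

\noindent{\em Almost all codes:}
Let $G$ be a $k\times n$ matrix of indeterminates, and let $G_J$ denote its columns in $J$. Let every $\psi_v$ read the last message coordinate. By Cramer's rule,
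\[
\psi_v(z_{uv})=\frac{\det(G_{K_u\cup L_v},\mathbf e_k)}{\det(G_{K_u\cup L_v},G_i)} .
\]
The determinant of this $\rho\times\rho$ matrix, multiplied by all $\rho^2$ denominators, is an integer polynomial in $G$ of degree at most $k\rho^2\le k2^n$. The explicit code exists in every characteristic, so this polynomial is nonzero in every characteristic.

Multiply these polynomials over all $i$ and $a$, and multiply by all maximal minors of $G$. The product has degree at most $n^32^n$. The Schwartz--Zippel lemma completes the proof.

\subsection{Proof of Theorem~\ref{th:grs}}

For GRS codes, \cite{TGKFH} achieves \eqref{eq:grs}, which equals $k+t$ here. If $\infty$ is an evaluation point, first extend the field as in Section~\ref{sec:scheme} and apply a fractional linear change of variable.

Now let $\C$ be non-GRS, and fix a node $i$. Choose a set $K\not\ni i$ of $k$ nodes. Codewords satisfy $c_y=\sum_{u\in K}P_{uy}c_u$ for $y\notin K$, where every square submatrix of $P$ is nonsingular. Let $\tilde P=(1/P_{uy})$. Its $2\times2$ minors are also nonzero.

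If $\tilde P$ had rank $2$, we could write $P_{uy}=1/\det(\xi_u,\xi_y)$ with pairwise independent $\xi_j\in\F^2$. By Lagrange interpolation, $\C$ would then be the code of binary forms of degree $k-1$ evaluated at the $\xi_j$, up to column multipliers. That is a GRS code (see \cite{RS}). So $\rk\tilde P\ge3$. Column $i$ is nonzero, so some nonsingular $3\times3$ submatrix of $\tilde P$ uses it. Label its rows $1,2,3$ and its columns $i,y,y'$.

Let $J=K\setminus\{1,2,3\}$. Identify the codewords that vanish on $J$ with their first three coordinates. Let $\mathbf p_y,\tilde{\mathbf p}_y\in\F^3$ be column $y$ of $P$ and of $\tilde P$ on these rows, and likewise for $i$ and $y'$. For $u\in\{1,2,3\}$, the word that vanishes on $J\cup\{u,y\}$ and equals $1$ at $i$ is
\[
z_{uy}=\frac{\mathbf e_u\times\mathbf p_y}{(\mathbf p_y\times\mathbf p_i)_u},
\]
where $\times$ is the cross product. These three words span a plane. Their unique linear relation has coefficients $(\mathbf p_y)_u(\mathbf p_y\times\mathbf p_i)_u$. After division by the product of the six entries of $\mathbf p_y$ and $\mathbf p_i$, the coefficients become
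\[
(\tilde{\mathbf p}_i)_u\,(\tilde{\mathbf p}_i\times\tilde{\mathbf p}_y)_u .
\]
Since $\tilde{\mathbf p}_i,\tilde{\mathbf p}_y,\tilde{\mathbf p}_{y'}$ are independent, the relations for $y$ and $y'$ are not proportional. So the three vectors $(z_{uy},z_{uy'})\in\F^{2n}$ are independent.

Choose three coordinates on which they remain independent. The $v$th of these specifies a node $y_v\in\{y,y'\}$ and a coordinate functional $\psi_v$. Let $N_1$ consist of $1,2,3$ and $t-2$ nodes outside $K\cup\{i,y,y'\}$. There are $t+\nu-3\ge t-2$ such nodes. The words $z_{uy_v}$, with $N_0=\{i\}$ and
\[
T_u=N_1\setminus\{u\},\qquad R_v=\{i,y_v\}\cup N_1\cup J,
\]
form an obstruction of size $3$ with $b=k-2$. Lemma~\ref{lem:rank}(ii) proves the theorem.

In the six-node system of Example~\ref{ex:intro}, $\det\tilde P=-7/36$. This explains the difference between the two fields, and the theorem gives the bound $20/3$.

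\subsection{Proof of Theorem~\ref{th:spare}}

Let $d=n-k-t-\nu$, $a=\lfloor(k-1)/2\rfloor$ and $b=k-1-a$. Split the nodes into $N_0,N_1,N_2$ of sizes $d+1$, $t+a$ and $\nu+b$. For large $n$, both $\binom{t+a}{a}$ and $\binom{\nu+b}{b}$ are at least $2^{\delta n/3}$.

We use two standard facts. For distinct primes $p$ and $\ell$, the modular curve $X_0(\ell)$ over $\F_0=GF(p^2)$ has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points \cite{TVZ}. By the Hasse--Weil theorem, a curve of genus $g$ over $\F_0$ has at most $(p+1)^{2g}$ divisor classes of each degree \cite{Sti}.

Fix $p$ with $(p+1)^{6/(p-1)}\le2^{\delta/9}$, and then $\gamma>0$ with $p^{2\gamma}<2^{\delta/9}$. By Bertrand's postulate, for large $n$ there is such a curve with genus at most $3n/(p-1)$ and at least $n$ rational points. Identify the nodes with $n$ of them. The number of classes of each degree and the number of vectors in $\F_0^{N_0}$ are both at most $2^{\delta n/9}$. Fix also a place $P$ of degree greater than $n$, with residue field $\F_P$.

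\noindent{\em Functions that agree on $N_0$:}
View the $a$-subsets $K\subseteq N_1$ as divisors, and take the class that contains most of them. Represent it by a divisor $G_1$ whose support avoids the nodes and $P$. For each $K$ in this class, choose a function with divisor $K-G_1$. By the pigeonhole principle, $\rho=\lceil2^{\delta n/9}\rceil$ of these functions agree on $N_0$. Call them $\phi_u$, with sets $K_u$. In the same way, obtain a divisor $G_2$, $b$-subsets $L_v\subseteq N_2$, and $\rho$ functions $\chi_v$ with divisors $L_v-G_2$ that agree on $N_0$.

Let $\mathcal L$ be the Riemann--Roch space of $G_1+G_2$, a divisor of degree $k-1$. Evaluation at any $k$ nodes is injective on $\mathcal L$, and so is evaluation at $P$. The products $\phi_u\chi_v$ are distinct nonzero elements of $\mathcal L$. Hence the values $\phi_u(P)$ are distinct and nonzero, and so are the $\chi_v(P)$. Let $\mathbf y\in\F_0^n$ equal the common value of the products on $N_0$, and zero elsewhere. Its entries on $N_0$ are nonzero.

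\noindent{\em The code:}
Let $\F$ be a large finite extension of $\F_P$, and pick $\xi\in\F\setminus\F_P$. Extend the map $\lambda(h)=\xi h(P)$ and the evaluation map $\mathrm{ev}$ at the nodes $\F$-linearly to $\mathcal L\otimes_{\F_0}\F$. Put
\[
\Theta(h)=\mathrm{ev}(h)+\lambda(h)\,\mathbf y .
\]
We claim that $h=0$ if $\Theta(h)$ vanishes on a set $S$ of $k$ nodes. This is clear if $\lambda(h)=0$. Otherwise, scale so that $\lambda(h)=1$. Then $h$ is the unique solution of $\mathrm{ev}(h)_S=-\mathbf y_S$. This linear system is defined over $\F_0$, so $h\in\mathcal L$. But then $\xi h(P)=1$ contradicts $\xi\notin\F_P$.

So $\Theta$ is injective, and its image has distance at least $n-k+1$. Any $n-k$ columns of a parity-check matrix of the image are therefore independent. For large $\F$, some $n-k$ linear combinations of its rows keep this property. They define an $(n,k)$ MDS code $\C$ that contains the image of $\Theta$.

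\noindent{\em The obstruction:}
Use the sets \eqref{eq:sets} and the words
\[
z_{uv}=\frac{\Theta(\phi_u\chi_v)}{1+\xi\phi_u(P)\chi_v(P)} .
\]
The denominator is nonzero because $\xi\notin\F_P$. The word $z_{uv}$ vanishes on $K_u\cup L_v$ and agrees with $\mathbf y$ on $N_0$. Fix $i\in N_0$, and let every $\psi_v$ be an extension to $\C$ of the functional $\Theta(h)\mapsto\mathrm{ev}(h)_i/\mathbf y_i$. Then
\[
\psi_v(z_{uv})=\frac1{1+\xi\phi_u(P)\chi_v(P)},
\]
which is a nonsingular Cauchy matrix up to row scaling. Lemma~\ref{lem:rank}(i) proves the theorem with $c=\delta/9$.

\section{Proof of Theorem~\ref{th:linear}}

Far from the threshold we use a different argument, which needs linearity. We identify matrices with bilinear forms, and take linear combinations over an algebraically closed field.

\begin{definition}
A matrix $G'$ with $n$ columns is \emph{$\eta$-flat} if the following holds. Whenever matrices $\omega_1,\dots,\omega_n$ of a common size satisfy $\sum_jc_j\omega_j=0$ for every row $c$ of $G'$, every linear combination of them has rank at most $\eta\sum_j\rk\omega_j$. It is \emph{$\eta$-flat up to size $N$} if this holds for matrices with at most $N$ rows and at most $N$ columns.
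\end{definition}

We will twice use a standard observation (cf.\ \cite{Fla}).

\begin{property}\label{prop:pencil}
Let $\omega''$ be the restriction of a form $\omega'$ to the product of the left and right kernels of a form $\omega$. Then $\rk(x\omega+\omega')\ge\rk\omega+\rk\omega''$ for some scalar $x$.
\end{property}

Indeed, combine the rows and columns of a maximal nonzero minor of $\omega$ with those of one of $\omega''$. In the resulting minor of $x\omega+\omega'$, the coefficient of $x^{\rk\omega}$ is the product of the two minors.

\subsection{Flat codes are expensive}

\begin{lemma}\label{lem:decay}
Suppose that the first $k-1$ rows of a generator matrix of $\C$ form a matrix that is $\eta$-flat up to size $nm\alpha$. Let $h=\lceil2\eta n\rceil$ and $L=\lfloor\min\{t,\nu\}/h\rfloor$. Then every linear non-adaptive $(t,\nu)$-scheme has $\cpop\ge\min\{2^L,m\}/(2n)$.
\end{lemma}

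\begin{IEEEproof}
Let $c^1,\dots,c^k$ be the rows of the generator matrix. Fix $f$ and a value of $Q$ of positive probability. Let $V_j\subseteq\F^{m\alpha}$ be the row space of $Q_j$, and put $V_J=\sum_{j\in J}V_j$.

Let $\mathcal Y_J$ be the space of tuples $y\in\prod_jV_j$ with $y_j=0$ for $j\in J$ and $\sum_jc^l_jy_j=0$ for $l<k$. Define forms $\omega_j(y,x)=y_j\cdot x$ on $\mathcal Y_\emptyset\times\F^{m\alpha}$. They satisfy $\sum_jc_j^l\omega_j=0$ for $l<k$. Let $\omega_j^J$ be the restriction of $\omega_j$ to $\mathcal Y_J\times V_J^\perp$, and put
\[
\Phi(J)=\sum_j\rk\omega_j^J .
\]
Then $\Phi$ is nonincreasing and $\Phi(\emptyset)\le\sum_j\dim V_j$.

\emph{Decodability keeps $\Phi$ large.} Let $|J|\le\nu$, and let $S_f$ be the space of vectors supported on file $f$. Write $W_j=\sum_lc^l_jX_l$ with $X_l\in\F^{m\alpha}$. For $s\in S_f$, the value $s\cdot X_k$ is determined by the responses outside $J$, so it is a linear combination of them. Comparing coefficients gives $y\in\mathcal Y_J$ with $\sum_jc^k_jy_j=s$. Therefore
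\begin{equation}\label{eq:philow}
\Phi(J)\ge\rk\sum_jc_j^k\omega_j^J\ge\alpha-\dim(S_f\cap V_J).
\end{equation}

\emph{Flatness makes $\Phi$ decay.} Start from any set $J_0$. Add independent uniform nodes $j_1,\dots,j_h$ one at a time, obtaining $J_1,\dots,J_h$. Let $r_l=\rk\omega_{j_l}^{J_{l-1}}$. The spaces $\mathcal Y_{J_l}$ and $V_{J_l}^\perp$ lie in the two kernels of $\omega_{j_l}^{J_{l-1}}$. Applying Property~\ref{prop:pencil} for $l=h-1,\dots,1$ gives a combination of the $\omega_j^{J_0}$ of rank at least $\sum_lr_l$. By flatness, $\sum_lr_l\le\eta\Phi(J_0)$. On the other hand,
\[
\mathbb E\,r_l=\mathbb E\,\Phi(J_{l-1})/n\ge\mathbb E\,\Phi(J_h)/n .
\]
Thus $\mathbb E\,\Phi(J_h)\le\Phi(J_0)/2$. If $J$ is formed by $Lh$ independent uniform draws, then $\mathbb E\,\Phi(J)\le2^{-L}\Phi(\emptyset)$.

\emph{Privacy.} Combine this with \eqref{eq:philow} and average over $Q$. Since $D_j=\mathbb E\dim V_j$,
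\[
\alpha\le2^{-L}\sum_jD_j+\mathbb E\dim(S_f\cap V_J).
\]
The set $J$ is independent of $Q$ and has at most $t$ elements, so the distribution of $V_J$ does not depend on $f$. Also, $\sum_f\dim(S_f\cap V_J)\le\dim V_J$. Averaging over $f$ gives $\alpha\le(2^{-L}+1/m)\sum_jD_j$. Finally, $\sum_jD_j\le nD/(n-\nu)\le nD/k$.
\end{IEEEproof}

\subsection{Flat cyclic codes}

We may assume $\varepsilon<1/2$. The next lemma adapts to $\mathbb Z_n$ the construction by Alon, Moitra and Sudakov \cite{AMS} of dense graphs covered by large induced matchings.

\begin{lemma}\label{lem:ams}
For all large $n$ there is $\Gamma\subseteq\mathbb Z_n$ with $|\Gamma|<\delta n$ and the following property. For each $w\notin\Gamma$ there is $\mathcal U\subseteq\mathbb Z_n$ with $|\mathcal U|\ge n^{1-\varepsilon}$ such that $w+u-u'\in\Gamma$ for all distinct $u,u'\in\mathcal U$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $\kappa>4/\varepsilon$. Put $\beta=\kappa^\kappa$, $M=\kappa\beta$ and $e=\lceil\log_Mn\rceil$. The homomorphism $\pi(x)=\sum_lx_lM^{l-1}$ from $\mathbb Z^e$ to $\mathbb Z_n$ maps the box $X=\{0,\dots,M-1\}^e$ onto $\mathbb Z_n$, and $|X|\le Mn$.

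Call a coordinate of $x\in X$ \emph{interior} if $\beta\le x_l<M-\beta$. Let $\mu$ be the mean of $\|x\|^2$ on $X$. Call $x$ \emph{typical} if it has at least $(1-3/\kappa)e$ interior coordinates and $|\|x\|^2-\mu|\le e^{2/3}$. By Chebyshev's inequality, only $o(n)$ points of $X$ are atypical. Let $\Gamma$ be their image.

If $w\notin\Gamma$, then $w=\pi(x)$ for a typical $x$. Consider the vectors $v$ with entries in $\{0,\dots,\beta-1\}$ on the interior coordinates of $x$, and zero elsewhere. Keep those with the most common value of $x\cdot v$. From these, greedily select vectors at pairwise Hamming distance greater than $2e^{2/3}$. The two steps lose a factor $M^{o(e)}$. The number of vectors left is at least
\[
\beta^{(1-3/\kappa)e}M^{-o(e)}\ge n^{1-4/(\kappa+1)-o(1)}\ge n^{1-\varepsilon}.
\]
For distinct selected $v,v'$, the point $x+v-v'$ lies in $X$. Its squared norm is $\|x\|^2+\|v-v'\|^2>\mu+e^{2/3}$, so it is atypical. Hence $w+\pi(v)-\pi(v')\in\Gamma$, and in particular $\pi(v)\ne\pi(v')$. Let $\mathcal U$ be the image of the selected vectors.
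\end{IEEEproof}

\begin{lemma}\label{lem:flat}
Let $\zeta$ be a primitive $n$th root of unity in any field. A matrix whose rows include $(\zeta^{wj})_{j\in[n]}$ for all $w\in\Gamma$ is $\eta$-flat, with $\eta=3n^{-(1-\varepsilon)/2}$.
\end{lemma}

\begin{IEEEproof}
Let the $\omega_j$ satisfy the relations. Put $s=n^{1-\varepsilon}$, $\Phi=\sum_j\rk\omega_j$ and $\hat\omega(w)=\sum_j\zeta^{wj}\omega_j$. Then $\hat\omega$ vanishes on $\Gamma$. Factor $\omega_j=b_ja_j$ with inner dimension $\rk\omega_j$. Stack the matrices $\zeta^{uj}a_j$ vertically into $a(u)$, and place the $\zeta^{vj}b_j$ side by side in $b(v)$. Then $\hat\omega(u+v)=b(v)a(u)$, with inner dimension $\Phi$.

We first bound each $\hat\omega(w)$, in the spirit of the rank arguments of \cite{vLW}. For $w\notin\Gamma$, the block matrix $(b(w-u')a(u))_{u',u\in\mathcal U}$ has rank at most $\Phi$. By Lemma~\ref{lem:ams}, it is block diagonal, with $|\mathcal U|$ copies of $\hat\omega(w)$. So
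\begin{equation}\label{eq:fourier}
\rk\hat\omega(w)\le\Phi/s\quad\text{for all }w\in\mathbb Z_n .
\end{equation}

Now let $r=\lceil\sqrt s\,\rceil$. Starting from the zero space $O$, add the column space of some $a(u)$ to $O$ as long as this raises $\dim O$ by more than $\Phi/r$. This stops after at most $r$ steps. For every $u$, the space $\mathcal A_u=\{x:a(u)x\in O\}$ then has codimension at most $\Phi/r$. By \eqref{eq:fourier}, the space $\mathcal B_v=\{y:y\,b(v)O=0\}$ has codimension at most $r\Phi/s$. The form $\hat\omega(u+v)$ vanishes on $\mathcal B_v\times\mathcal A_u$.

For any scalars $\xi_w$, the block matrix $\Xi=(\xi_{u+v}\hat\omega(u+v))_{v,u\in\mathbb Z_n}$ vanishes on $\bigoplus_v\mathcal B_v\times\bigoplus_u\mathcal A_u$. Hence
\[
\rk\Xi\le n\Phi\,(1/r+r/s)\le n\eta\Phi .
\]
Its $(v,u)$ block equals $\sum_{l\in\mathbb Z_n}\zeta^{l(u+v)}\Xi_l$, where
\[
\Xi_l=\frac1n\sum_w\zeta^{-lw}\xi_w\hat\omega(w).
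\]
The Fourier matrix is invertible, so $\rk\Xi=\sum_l\rk\Xi_l$. For generic $\xi$, every $\Xi_l$ has the maximum rank in the span of the $\hat\omega(w)$, which is the span of the $\omega_j$. This maximum is therefore at most $\eta\Phi$.
\end{IEEEproof}

\noindent{\em Proof of part (a):}
Choose $k$ distinct exponents $w\in\mathbb Z_n$, the first $k-1$ of which include $\Gamma$. The rows $(\zeta^{wj})_j$ generate a cyclic code. Chebotarev's theorem states that every minor of the complex Fourier matrix of prime order is nonzero (see \cite{Tao}). These minors are algebraic integers, so they stay nonzero modulo primes above every sufficiently large $q$. The code over $GF(q)$ is thus MDS. Lemmas~\ref{lem:decay} and \ref{lem:flat} apply with $L=\Omega(n^{(1-\varepsilon)/2})$, which exceeds $n^{1/2-\varepsilon}$ for large $n$.

\subsection{Almost all codes}

We claim that a $(k-1)\times n$ matrix whose entries are algebraically independent over $\mathbb Q$ is $2\eta$-flat. The argument follows Langton's semistable reduction \cite{Lan}.

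Let $G_0$ be the complex matrix with the $k-1$ rows used above. Let $G_1$ be a complex matrix with entries algebraically independent over $\mathbb Q$. The entries of $G_0+\tau G_1$, for an indeterminate $\tau$, are algebraically independent too. So it suffices to treat this matrix over the algebraically closed field of Puiseux series in $\tau$.

Suppose that $(\omega_j)$ satisfies its relations and has a combination of rank $N>2\eta\Phi$, where $\Phi=\sum_j\rk\omega_j$. The entries lie in $\mathbb C((\theta))$ for some root $\theta$ of $\tau$. Pass to $N\times N$ submatrices for which $\det\sum_jx_j\omega_j$ is a nonzero polynomial in $x$. We may multiply all $\omega_j$ on the left and on the right by common invertible matrices. Among the resulting tuples with entries in $\mathbb C[[\theta]]$, choose one for which the determinant has the least order in $\theta$.

At $\theta=0$ the matrices satisfy the relations of $G_0$, and their ranks sum to at most $\Phi$. By Lemma~\ref{lem:flat}, the maximum rank $r$ in their span is less than $N/2$. By Property~\ref{prop:pencil}, they all vanish on the product of the kernels of an element of rank $r$. After a constant change of bases, the lower right $(N-r)\times(N-r)$ block of every $\omega_j$ is thus divisible by $\theta$. Divide the last $N-r$ rows by $\theta$, and multiply the first $r$ columns by $\theta$. The entries stay in $\mathbb C[[\theta]]$, and the order of the determinant drops by $N-2r>0$. This contradiction proves the claim.

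\noindent{\em Proof of part (b):}
By quantifier elimination for algebraically closed fields, being $2\eta$-flat up to size $nm\alpha$ is a Boolean combination of finitely many integer polynomial equations in the entries. The same combination works in every characteristic. By the claim, it is true wherever none of its nonzero polynomials vanishes. By the Schwartz--Zippel lemma, this condition on the first $k-1$ rows and the MDS property both hold for a fraction $1-O(1/q)$ of the $k\times n$ matrices over a prime field $GF(q)$. Lemma~\ref{lem:decay}, with $2\eta$ in place of $\eta$, completes the proof.

\section{Conclusion}

When nodes collude and the storage code is given, the adaptivity used in \cite{TE} can be essential. Knowing which nodes respond keeps the cost at most $k+t$ on every MDS code. Without this knowledge, at maximal robustness with $k,t,\nu=\Omega(n)$ and many files, almost every MDS code over a large field has cost $2^{\Theta(n)}$.

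Several questions remain open. Our superpolynomial bounds use large fields, and we do not know whether they hold for MDS codes over fields of polynomial size. Far from the threshold $n=k+t+\nu$, our bound covers only linear schemes and is not fully exponential. We have also not closed the factor $k/(k-1)$ in Corollary~\ref{cor}, or decided whether $\sqrt m$ in \eqref{eq:finite} can be replaced by $m$ for nonlinear schemes.

\end{document}
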